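# The Quadratic Cost of Removing Left Recursion and of Making Categorial Grammars Unidirectional

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Unidirectional categorial grammars have been proposed as simpler targets than general ones for learning from strings. We determine what this restriction costs in lexical ambiguity. Over a fixed vocabulary, every $k$-valued AB-categorial grammar has an equivalent unidirectional grammar which is $O(k^2)$-valued, and we prove that this order is necessary, already for regular languages over two letters. The lower bound comes from a theorem on arbitrary context-free grammars. For every fixed $0<\eta\le1$ and every large $n$, we construct a grammar in Chomsky normal form with $O(n)$ rules and $n$ left-recursive nonterminals, such that every equivalent grammar with at most $(1-\eta)n$ left-recursive nonterminals has more than $\eta n^2/4$ rules.*

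RÉSUMÉ. *Sur un vocabulaire fixé d'au moins deux lettres, rendre unidirectionnelle une grammaire catégorielle AB $k$-valuée demande $\Theta(k^2)$ catégories par lettre dans le pire des cas. La borne inférieure découle d'un résultat sur les grammaires algébriques : réduire d'une proportion fixée le nombre de non-terminaux récursifs à gauche peut exiger un nombre quadratique de règles.*

KEYWORDS: *categorial grammars, left recursion, recursive automata, lower bounds.*

MOTS-CLÉS : *grammaires catégorielles, récursivité gauche, automates récursifs, bornes inférieures.*

## 1. Introduction

An AB-categorial grammar describes a language by assigning categories to letters. It is $k$-valued when no letter receives more than $k$ categories. For each $k$, these grammars are learnable in the limit from positive examples (Gold, 1967; Kanazawa, 1998). The learner is given $k$, and its search space grows with this parameter.

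A learner which receives only strings must also guess their structures. Tellier (2006) proposes to ease this task by using unidirectional grammars, which still generate every $\varepsilon$-free context-free language (Bar-Hillel *et al.*, 1960). She represents such a grammar by one recursive automaton, and a general grammar by a pair of them. She then defines unidirectional classes suited to learning from flat structures. In her section 5.1, she remarks that a language with a $k_0$-valued grammar may need a value $k_1>k_0$ in these classes, but she does not measure the gap.

We show that no choice of unidirectional classes can make this gap less than quadratic. Over any fixed vocabulary of at least two letters, the worst-case value needed by unidirectional grammars is $k_1=\Theta(k_0^2)$. For our examples, every grammar with a subquadratic lexicon must even use each of the two directions in $\Omega(k_0)$ assignments.

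The obstacle is left recursion. The left-corner transformation removes it from a grammar in Chomsky normal form at a quadratic cost (Rosenkrantz *et al.*, 1970), and later variants give smaller grammars in practice (Moore, 2000; Opedal *et al.*, 2023). We prove that the quadratic cost is unavoidable, even to remove one percent of the left-recursive nonterminals. The new grammar is only required to generate the same strings. It may be ambiguous, and may have $\varepsilon$-rules, unit rules and rules of any length.

The closest published bounds we know concern Greibach normal form. The lower bound is quadratic (Kelemenová, 1984), and the upper bound is cubic for grammars without $\varepsilon$-rules or unit rules (Rosenkrantz, 1967; Blum *et al.*, 1999). Lower bounds for this form do not settle our question, since a grammar without left recursion may begin its rules with nonterminals. Methods based on finite languages, such as that of (Filmus, 2011), do not settle it either, since these languages need no recursion. We know of no earlier superlinear lower bound for the removal of left recursion.

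Our examples encode walks in expander graphs. Such graphs have already served to bound the size of regular expressions (Gruber *et al.*, 2008), and the spectral tools we use are standard (Hoory *et al.*, 2006). The new ingredient is an estimate on the walks that a small set of rules can assemble, valid for every shape of derivation tree.

We first relate categorial grammars to left recursion and obtain the upper bound. We then prove the estimate on walks and deduce the lower bound for context-free grammars. The last part returns to categorial grammars and recursive automata.

## 2. Categorial Grammars and Left Recursion

### 2.1. *Basic Definitions*

**Definition 1 (Categorial Grammars)** *Categories are built from basic categories, among them the axiom $S$, by the operations $A/B$ and $B\backslash A$. A **categorial grammar** (CG) over $\Sigma$ is a finite set of assignments $\langle a,A\rangle$ of a category $A$ to a letter $a\in\Sigma$. It generates the strings for which some choice of assigned categories reduces to $S$ by the schemes*

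$$\text{FA: } A/B\;\;B\to A,\qquad\qquad \text{BA: } B\;\;B\backslash A\to A.$$

*It is **$k$-valued** if each letter has at most $k$ categories. It is **FA-unidirectional** if no assigned category contains $\backslash$, and **BA-unidirectional** if none contains $/$.*

Categories may be arbitrarily large and may have complex arguments. Two grammars are *equivalent* if they generate the same strings.

Context-free grammars (CF-grammars) are unrestricted unless we say otherwise. A node of a derivation tree *starts at* $c$ if $c$ letters lie to the left of its subtree. It *ends at* $c$ plus the length of its yield.

**Definition 2 (Left Recursion and Covers)** *A nonterminal $A$ is **left-recursive** if $A\Rightarrow^+A\alpha$ for some $\alpha$. A set $\Lambda$ of nonterminals is a **cover** if the following holds in every derivation tree of a generated string: whenever a node and one of its proper descendants carry the same nonterminal and start at the same position, the path joining them, ends included, carries an element of $\Lambda$.*

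The left-recursive nonterminals always form a cover, but smaller covers may exist.

### 2.2. *From Assignments to Rules*

The following elementary translation does not depend on the size of the categories.

**Property 1** *Let $G$ be a CG with a nonempty language and $m$ assignments, of which $m'$ contain $\backslash$. There is an equivalent CF-grammar, without $\varepsilon$-rules or unit rules, which has at most $2m$ rules and a cover of size at most $2m'$.*

**Proof 1 (Proof of Property 1)** Start from the rules $A\to a$ for $\langle a,A\rangle\in G$, together with the rules $A\to(A/B)\,B$ and $A\to B\,(B\backslash A)$. Retain only the finitely many rules used in the analysis of some string of $L(G)$.

Build a forest in which a category $A$ has one child for each of its rules: the assignment $\langle a,A\rangle$, the category $A/B$ or the category $B\backslash A$, respectively. A child determines its parent, and $S$ is a root. The leaves are assignments, so fewer than $m$ nodes are *branching*, that is, have several children.

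Keep $S$ and the branching nodes as nonterminals. Every other category has exactly one rule, and we replace it everywhere by its right-hand side. These replacements terminate, because the categories of this right-hand side have derivation trees of smaller minimal height. In the resulting grammar, each right-hand side is a letter or has length at least two.

Each remaining rule corresponds to an edge leaving a kept node. Follow this edge downwards to the first branching node or leaf, and call that node the *foot* of the rule. Distinct rules have distinct feet, so there are at most $2m$ rules.

The nodes containing $\backslash$ are closed under taking children. They form a forest with at most $m'$ leaves, hence with at most $2m'$ feet. Let $\Lambda$ be the set of left-hand sides of the corresponding rules.

If $A\notin\Lambda$, no BA rule lies between $A$ and the foot of any of its rules. So each rule of $A$ begins with a letter or with a category strictly larger than $A$. As there are no $\varepsilon$-rules, a descendant starting at the same position as its ancestor is reached through leftmost children. Categories grow strictly along such a path as long as it avoids $\Lambda$. Hence $\Lambda$ is a cover. □

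### 2.3. *From Bidirectional to Unidirectional Grammars*

The upper bound follows from Property 1 and the classical method of (Rosenkrantz, 1967). We include the count for completeness.

**Theorem 1 (Quadratic Upper Bound)** *Every $k$-valued CG over $\Sigma$ is equivalent to a $90|\Sigma|^3k^2$-valued FA-unidirectional CG.*

**Proof 2 (Proof of Theorem 1)** We may assume that the language is nonempty. Apply Property 1 and add one nonterminal for each letter. This gives $p\le3k|\Sigma|$ rules, each of the form $A\to a$ or $C\to AD\alpha$, where $AD\alpha$ consists of nonterminals.

For a symbol $X$ and a nonterminal $B$, let $[X,B]=\{w\in\Sigma^*\mid B\Rightarrow^*Xw\}$. Looking at the leftmost leaf of a derivation and at its parent, we obtain, for nonterminals $A,B$ and letters $a$:

$$L(B)=\bigcup_{b\in\Sigma}b\,[b,B],\qquad\qquad [a,B]=\bigcup_{A\to a}[A,B],$$

$$[A,B]\setminus\{\varepsilon\}=\bigcup_{C\to AD\alpha}\ \bigcup_{b\in\Sigma}b\,[b,D]\,L(\alpha)\,[C,B].$$

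Take one nonterminal for each $L(B)$ and one for each $[X,B]\setminus\{\varepsilon\}$. Read their rules from these equations, expanding the second by means of the third. A right-hand side contains at most two brackets; add the variants which omit brackets containing $\varepsilon$. Every rule now begins with a letter, so induction on string length shows that each nonterminal generates the intended language.

At most $2p+4p^2+4|\Sigma|p^2\le90|\Sigma|^3k^2$ rules begin with a given letter $b$. It remains to turn each rule $Y\to bY_1\dots Y_r$ into the assignment $\langle b,(\dots(Y/Y_r)\dots)/Y_1\rangle$. □

## 3. Walks in Expander Graphs

### 3.1. *Choice of the Graph*

We use the following consequence of (Friedman, 2008). For every even $d\ge4$ and every large enough $n$, there is a $d$-regular graph on $n$ vertices, possibly with loops and multiple edges, whose adjacency eigenvalues other than one copy of $d$ have absolute value at most $2\sqrt{d-1}+1$.

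Fix $0<\eta\le1$ and put

$$\beta=(\eta/2^{10})^2,\qquad\lambda=(\beta^2/5)^{15}.$$

Fix an even $d$ with $2\sqrt{d-1}+1\le\lambda d$; it depends only on $\eta$. For large $n$, take such a graph, with vertex set $V$, and let $P$ be its adjacency matrix divided by $d$. Let $\ell$ be the least integer with $\lambda^\ell\le1/n$. We assume that $n$ is large enough to have $\ell\ge5$.

We write $\|M\|$ for the Euclidean operator norm and $\|M\|_F$ for the Frobenius norm. Both are monotone in the entries of nonnegative matrices. We have $\|M\|\le\|M\|_F$, and $\|MM'\|_F$ is at most $\|M\|\,\|M'\|_F$ and at most $\|M\|_F\|M'\|$.

The matrix $P$ is symmetric and stochastic. If $J$ is the matrix whose entries all equal $1/n$, then for $i\ge1$

$$\|P^i-J\|\le\lambda^i,\qquad\text{hence}\qquad P^i(u,v)\le1/n+\lambda^i.\tag{1}$$

A *walk* of length $N$ is a sequence $v_0,\dots,v_N$ in which each $P(v_{i-1},v_i)$ is positive. Its *weight* is the product of these numbers. Walks are concatenated by identifying the last vertex of one with the first vertex of the next.

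**Property 2 (Walks inside a Large Set)** *If $U\subseteq V$ has at least $\eta n/2$ elements and $N$ is even, the walks of length $N$ inside $U$ have total weight at least $(\eta/4)^N$.*

**Proof 3 (Proof of Property 2)** Let $Q$ be the restriction of $P$ to $U\times U$, and let $x$ be the unit vector with equal positive coordinates on $U$. By (1), $x^TQx\ge|U|/n-\lambda\ge\eta/4$. Since $Q$ is symmetric and $t\mapsto t^N$ is convex, the spectral theorem gives $x^TQ^Nx\ge(\eta/4)^N$. The total weight is $|U|\,x^TQ^Nx$. □

For $Z\subseteq V\times V$, let $M|_Z$ be the matrix $M$ with its entries outside $Z$ replaced by zero. Define

$$\mu(M)=\max_{|Z|\le n}\big\|M|_Z\big\|.$$

**Property 3 (Keeping Few Entries)** *For $1\le i\le4\ell$, we have $\mu(P^i)\le\beta^{2i}$.*

**Proof 4 (Proof of Property 3)** Put $\xi=\lambda^{i/15}$. Since $\ell-1\ge4\ell/5\ge i/5$, we have $1/n<\lambda^{\ell-1}\le\xi^3$. By (1), every entry of $P^i$ is at most $2\xi^3$.

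Let $|Z|\le n$. Call a row or a column *heavy* if it contains more than $1/\xi$ positions of $Z$, and *light* otherwise. There are at most $\xi n$ heavy rows and at most $\xi n$ heavy columns. Split $P^i|_Z$ into three matrices: the entries in light rows, the remaining entries in light columns, and the rest.

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. The first matrix has row sums at most $2\xi^2$ and column sums at most $1$, so its norm is at most $\sqrt2\,\xi$. The same bound holds for the second, by symmetry. The third is dominated by the block of $P^i$ on the heavy rows and columns. By (1), this block has norm at most $\xi+\lambda^i\le2\xi$.

The total is less than $5\xi\le(5\lambda^{1/15})^i=\beta^{2i}$. □

### 3.2. *Walks Assembled from Few Patterns*

In section 4, each rule of a grammar will fix the vertices at which its constituents meet. We now study this constraint on its own.

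**Definition 3 (Patterns and Parsable Walks)** *A **pattern** is a nonempty sequence of vertices in which consecutive terms differ. The **reduction** of a sequence is the pattern obtained by merging consecutive equal terms. A set $\Pi$ of patterns is **sparse** if each vertex begins at most $n$ of them and ends at most $n$ of them.*

*The **$\Pi$-parsable** walks are defined inductively:*

– *every walk of length between $1$ and $\ell-1$ is parsable;*

– *a concatenation of $r\ge2$ parsable walks, the $i$-th going from $u_{i-1}$ to $u_i$, is parsable if the reduction of its **junction sequence** $(u_0,\dots,u_r)$ belongs to $\Pi$.*

**Theorem 2 (Parsable Walks Are Rare)** *If $\Pi$ is sparse and $N\ge4\ell$, the $\Pi$-parsable walks of length $N$ have total weight at most $n(\eta/8)^N$.*

**Proof 5 (Proof of Theorem 2)** We bound the weight separately for each way of assembling a walk.

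*Shapes.* A *shape* is an ordered tree whose internal nodes have at least two children. Each leaf has a length between $1$ and $\ell-1$, and each node is marked *closed* or *open*. The length of a shape is the sum of the lengths of its leaves.

A shape of length $N$ has fewer than $2N$ nodes. There are at most $4^{2N}$ choices for the tree, $2^{2N}$ for the marks and $2^N$ for the lengths, hence at most $2^{7N}$ shapes.

A shape divides any walk of the same length into nested subwalks, one for each node. The walk *fits* the shape if two conditions hold:

– the subwalks with equal endpoints are exactly those of the closed nodes;

– at each internal node, the junction sequence reduces to an element of $\Pi$.

Every parsable walk fits some shape. For a shape $\tau$ of length $N$, let $M_\tau(u,v)$ be the total weight of the walks from $u$ to $v$ which fit $\tau$. Then $0\le M_\tau\le P^N$ entrywise, so $\|M_\tau\|\le1$. We will prove that

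$$\|M_\tau\|_F\le\beta^{\min(N-2\ell,\;N/2)}\qquad\text{whenever }N\ge\ell.\tag{2}$$

*Two inequalities.* Let $\tau$ have children $\tau_1,\dots,\tau_r$, with lengths $N_i$ and matrices $M_i$. Let $\mathcal J$ be the set of junction sequences, at the root, of the walks which fit $\tau$. Then

$$M_\tau(u,v)\le\sum_{\substack{(u_0,\dots,u_r)\in\mathcal J\\u_0=u,\ u_r=v}}\ \prod_{i=1}^rM_i(u_{i-1},u_i).$$

The marks of the children tell which consecutive terms are equal. An element of $\mathcal J$ is therefore determined by its reduction. So each vertex begins at most $n$ elements of $\mathcal J$ and ends at most $n$ of them.

Fix an index $h$ and a vertex $v$. Let $Z_i$ be the set of pairs $(u_{i-1},u_i)$ taken from the elements of $\mathcal J$ ending at $v$, so that $|Z_i|\le n$. Column $v$ of $M_\tau$ is dominated by column $v$ of

$$(M_1|_{Z_1})\cdots(M_{h-1}|_{Z_{h-1}})\,M_h\cdots M_r.$$

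Its Euclidean norm is thus at most $\prod_{i<h}\mu(M_i)$ times that of column $v$ of $M_h\cdots M_r$. Squaring and summing over $v$ gives

$$\|M_\tau\|_F\le\Big(\prod_{i<h}\mu(M_i)\Big)\,\|M_h\cdots M_r\|_F.\tag{3}$$

The last factor is at most $\|M_h\|_F\prod_{i>h}\|M_i\|$. Arguing on rows gives the same bound with the roles of $i<h$ and $i>h$ exchanged. The geometric mean of these two bounds is

$$\|M_\tau\|_F\le\|M_h\|_F\prod_{i\ne h}\sqrt{\mu(M_i)\,\|M_i\|}.\tag{4}$$

*Induction.* We prove (2) by induction on $N$. A shape of length $N\ge\ell$ is not a leaf. Property 3 gives $\mu(M_i)\le\beta^{2N_i}$ whenever $N_i\le4\ell$. There are three cases.

1) Every $N_i$ is less than $\ell$. Choose the largest $h$ such that $s=N_h+\dots+N_r\ge\ell$. Then $s\le2\ell-2$. By (1), the entries of $M_h\cdots M_r$ are at most $2/n$, so its Frobenius norm is at most $2$. By (3),
$$\|M_\tau\|_F\le2\beta^{2(N-s)}\le2\beta^{N-s}\le2\beta^{N-2\ell+2}\le\beta^{N-2\ell}.$$

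2) A longest child $\tau_h$ satisfies $\ell\le N_h\le4\ell$. By induction, $\|M_h\|_F\le\beta^{N_h-2\ell}$. Every other child contributes at most $\beta^{N_i}$ to (4). Hence $\|M_\tau\|_F\le\beta^{N-2\ell}$.

3) A longest child $\tau_h$ satisfies $N_h>4\ell$. By induction, every child with $N_i>4\ell$ satisfies $\mu(M_i)\le\|M_i\|\le\|M_i\|_F\le\beta^{N_i/2}$. Every other child contributes at most $\beta^{N_i}\le\beta^{N_i/2}$ to (4). Hence $\|M_\tau\|_F\le\beta^{N/2}$.

Since $\beta<1$, each case implies (2).

Finally, let $N\ge4\ell$. The sum of the entries of $M_\tau$ is at most $n\|M_\tau\|_F\le n\beta^{N/2}$. Summing over all shapes gives at most $n\,2^{7N}\beta^{N/2}=n(\eta/8)^N$. □

## 4. A Language whose Small Grammars Need Left Recursion

### 4.1. *From Walks to Binary Strings*

A grammar may divide a string at any position, including the middle of the code of a vertex. We therefore write vertices twice, in such a way that the pairs of copies overlap.

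Number the vertices with distinct binary words $x_1\dots x_j$, where $j=\lceil\log_2n\rceil$. Give the corresponding vertex $v$ the code $b(v)=0x_10x_2\dots0x_j0$. Codes have length $q=2j+1$, begin and end with $0$, and do not contain $11$. Put

$$e(u,v)=11\,b(v)\,b(u),\qquad E=|e(u,v)|=2q+2.$$

**Definition 4 (The Language $L$, Cuts and Labels)** *The language $L$ consists of the strings*

$$w=b(v_N)\;e(v_0,v_1)\,e(v_1,v_2)\cdots e(v_{N-1},v_N),$$

*where $v_0,\dots,v_N$ is a walk and $N\ge1$. The prefix $b(v_N)$ is the **header**. A **cut** of $w$ is a position after $c$ letters, with $E\le c\le|w|$. Its **index** is $i=\lfloor c/E\rfloor$ and its **label** is $v_i$.*

Since $|w|=NE+q$, indices range from $1$ to $N$.

**Example 1** *The walk $u,v,t$ gives the string*

$$b(t)\;11\,b(v)\,b(u)\;11\,b(t)\,b(v).$$

*The cuts of index $1$ have label $v$ and lie between the two copies of $b(v)$. The cuts of index $2$ have label $t$, which can be read in the header.*

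**Property 4 (A Small Grammar)** *The language $L$ is regular. It has a grammar in Chomsky normal form with $O(dn)$ rules and exactly $n$ left-recursive nonterminals.*

**Proof 6 (Proof of Property 4)** The words $b(v)$ and $11b(v)$ have $O(n)$ nonempty prefixes altogether. Generate each prefix $x$ from a nonterminal $W_x$, using $W_0\to0$, $W_1\to1$ and $W_{xa}\to W_xW_a$. For each $v$, and each of the at most $d$ vertices $u$ with $P(u,v)>0$, add

$$S\to W_{b(v)}X_v,\qquad X_v\to X_uY_{uv}\mid W_{11b(v)}W_{b(u)},\qquad Y_{uv}\to W_{11b(v)}W_{b(u)}.$$

The nonterminal $X_v$ generates the encodings, without header, of the walks ending at $v$. These form a regular language, so $L$ is regular. The left-recursive nonterminals are the $X_v$. □

**Property 5 (Reading a Label from Either Side)** *Among the strings of $L$, the label of a cut is determined by each of the following:*

*(a) the prefix before the cut;*

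*(b) the header together with the suffix after the cut;*

*(c) the $2E$ letters before the cut, when there are that many;*

*(d) the $2E$ letters after the cut, when there are that many.*

**Proof 7 (Proof of Property 5)** Let the cut be at $c=iE+\rho$, with $0\le\rho<E$. The length of the prefix determines $\rho$. So does the length of the suffix, since $|w|\equiv q\pmod E$. Every factor of length $2E$ contains $11$, which occurs only at the beginning of a block $e(u,v)$. So $\rho$ is known in all four cases.

A copy of $b(v_i)$ ends $\rho$ letters before the cut, which proves (a) and (c). If more than $q$ letters follow the cut, then $i<N$, and a copy of $b(v_i)$ begins $E-\rho$ letters after it. Otherwise $i=N$, and $b(v_i)$ is the header. This proves (b) and (d). □

### 4.2. *From Rules to Patterns*

For use in section 5, we allow a grammar to generate some additional strings. A CF-grammar $G$ over $\{0,1\}$ is *adapted to $L$* if $L\subseteq L(G)$ and every string of $L(G)$ which begins or ends with $0$ belongs to $L$. Every grammar generating exactly $L$ is adapted to it.

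Consider the derivation trees of strings of $L$ in such a grammar. A node is *long* if it starts at or after $E$ and its yield has at least $4E$ letters. It is *central* if its yield has at least $2E$ letters and is followed by at least $2E$ letters.

**Property 6 (Rules Determine Labels)** *Let $G$ be adapted to $L$.*

*1) At a long node expanded by $A\to X_1\dots X_r$, the labels of the $r+1$ cuts delimiting the children depend only on the rule.*

*2) The label of the cut at which a central node ends depends only on the nonterminal of this node.*

**Proof 8 (Proof of Property 6)** Take two nodes carrying the same nonterminal, with yields $y$ and $y'$, in the strings $xyz$ and $x'y'z'$ of $L$. Recall that every string of $L$ begins and ends with $0$.

1) Suppose that both nodes are long and use the same rule. Write $y=y_1\dots y_r$ and $y'=y'_1\dots y'_r$ according to their children, and fix $0\le i\le r$. Consider the four cuts

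$$\begin{aligned}
x\,y_1\dots y_i&\mid y_{i+1}\dots y_r\,z,\\
x\,y_1\dots y_i&\mid y'_{i+1}\dots y'_r\,z,\\
x\,y'_1\dots y'_i&\mid y'_{i+1}\dots y'_r\,z,\\
x'\,y'_1\dots y'_i&\mid y'_{i+1}\dots y'_r\,z'.
\end{aligned}$$

The two middle strings are generated by exchanging subtrees. Since $|x|\ge E$, they begin with the header of the first string, and so they belong to $L$.

By Property 5(a), the first two cuts have the same label. By (b), so do the second and the third. The last two have at least $2E$ letters of $y'$ on one side, so their labels agree by (c) or (d).

2) Suppose that both nodes are central. The string $xy'z$ is generated and ends with $0$, so it belongs to $L$. The cut $xy'\mid z$ has the same label as $xy\mid z$ by (d), and the same label as $x'y'\mid z'$ by (c). □

### 4.3. *The Lower Bound*

**Theorem 3 (Cost of Removing Left Recursion)** *Fix $0<\eta\le1$, let $n$ be large enough, and let $L$ be the language of Definition 4. Every CF-grammar adapted to $L$ which has a cover of size at most $(1-\eta)n$ has more than $\eta n^2/4$ rules.*

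*In particular, this holds for every CF-grammar generating $L$ with at most $(1-\eta)n$ left-recursive nonterminals.*

**Proof 9 (Proof of Theorem 3)** Suppose that $G$ is adapted to $L$, has $p\le\eta n^2/4$ rules, and has a cover $\Lambda$ with $|\Lambda|\le(1-\eta)n$. Let $R$ be the greatest length of a right-hand side.

*Choosing the vertices.* By Property 6, each rule used at a long node determines one sequence of labels. The reductions of these sequences form a set $\Pi_0$ of at most $p$ patterns. Delete from $V$:

– the vertices which begin more than $n$ patterns of $\Pi_0$, or end more than $n$ of them;

– the labels at which central nodes carrying an element of $\Lambda$ end.

There are at most $2p/n\le\eta n/2$ vertices of the first kind. By Property 6, there are at most $|\Lambda|$ of the second kind. The remaining set $U$ has at least $\eta n/2$ elements. The patterns of $\Pi_0$ with both ends in $U$ form a sparse set $\Pi$.

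Take any walk $v_1,\dots,v_{N+1}$ inside $U$, with $N\ge4$. Choose a neighbour $v_0$ of $v_1$, let $w\in L$ encode $v_0,\dots,v_{N+1}$, and fix a derivation tree of $w$. Every cut of $w$ has its label in $U$. In particular, no central node of this tree carries an element of $\Lambda$.

*Nodes starting at or after $E$.* Such a node is delimited by cuts of indices $i\le i'$, and we associate with it the walk $v_i,\dots,v_{i'}$. We claim that this walk is $\Pi$-parsable whenever its length is positive.

We argue by induction on the height of the node. Lengths below $\ell$ need no proof. Otherwise the yield has more than $(\ell-1)E\ge4E$ letters, so the node is long. Its sequence of labels has both ends in $U$, and therefore reduces to an element of $\Pi$.

Discard the children whose walks have length zero. This only deletes repetitions from the sequence of labels, so the reduction is unchanged. The walks of the remaining children are parsable by induction. If only one remains, it is the walk of the node. If several remain, Definition 3 applies. This proves the claim.

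*Nodes starting before $E$.* Consider the nodes which start before $E$ and end at or after $3E$. They form a path from the root. Let $\nu_0$ be the lowest node of this path which ends after $|w|-2E$, and let $\nu_1,\dots,\nu_t$ be the nodes of the path below it.

The nodes $\nu_1,\dots,\nu_t$ are central, so none carries an element of $\Lambda$. Since $\Lambda$ is a cover, no two of them have both the same nonterminal and the same starting position. Hence $t\le pE$.

The children of $\nu_0,\dots,\nu_t$ which are not on the path partition the yield of $\nu_0$. There are at most $(pE+1)R$ of them. Those which start before $E$ end before $3E$, since they are not on the path. The others therefore span an interval which starts before $3E$ and ends after $|w|-2E$. The first cut of this interval has index at most $2$, and its last cut has index at least $N-1$.

By the claim, their walks of positive length are parsable. Together, these walks omit at most three steps of $v_1,\dots,v_{N+1}$, and a single step is parsable. Thus every walk of length $N\ge4$ inside $U$ is a concatenation of at most

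$$K=(pE+1)R+3$$

parsable walks, where $K$ does not depend on $N$.

*Comparing weights.* By Theorem 2, there is a number $C\ge1$ such that, for every $s\ge1$, the parsable walks of length $s$ have total weight at most $C(\eta/8)^s$. Summing over the number and the lengths of the pieces, the concatenations above have total weight at most $K(CN)^K(\eta/8)^N$. Property 2 then gives

$$(\eta/4)^N\le K(CN)^K(\eta/8)^N$$

for every even $N\ge4$. This is false when $N$ is large. □

With $\eta=1$, Property 4 and Theorem 3 show that the quadratic size of the left-corner transformation is optimal up to a constant factor.

## 5. Consequences for Categorial Grammars and Recursive Automata

### 5.1. *The Cost of a Single Direction*

**Theorem 4 (Small Lexicons Need Both Directions)** *There is a constant $d$ such that, for every large enough $n$, some regular language $\widehat L\subseteq\{0,1\}^+$ has the following properties.*

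*1) It is generated by a $(4dn+1)$-valued CG.*

*2) Every CG generating it with at most $n^2/16$ assignments has more than $n/4$ assignments containing $/$ and more than $n/4$ containing $\backslash$.*

*In particular, if a $k$-valued unidirectional CG of either direction generates $\widehat L$, then $k>n^2/32$.*

**Proof 10 (Proof of Theorem 4)** Construct $L$ with $\eta=1/2$. The *mirror* of a string is obtained by reversing it and exchanging $0$ and $1$. Let $\widehat L$ consist of the strings of $L$ and their mirrors. The mirror of a CG is obtained by exchanging the two letters and, recursively, the constructions $A/B$ and $B\backslash A$. It generates the mirror language.

1) The language $L$ is generated by the following rules, at most $4dn$ in all, where $P(u,v)>0$:

$$X_v\to e(u,v)\mid X_u\,e(u,v),\qquad S\to b(v)\,e(u,v)\mid b(v)\,X_u\,e(u,v).$$

Each has the form $A\to\alpha0$. Introduce the assignments $\langle0,T_0\rangle$ and $\langle1,T_1\rangle$. Replace each letter $a$ of $\alpha$ by $T_a$, obtaining basic categories $Y_1,\dots,Y_r$, and assign $Y_r\backslash(\dots(Y_1\backslash A)\dots)$ to $0$. All arguments are basic, so this CG reproduces the rules and generates $L$.

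Add its mirror, with fresh copies of the $X_v$ and with the names $T_0$ and $T_1$ exchanged. As $S$ is never an argument, the union generates $\widehat L$. Each letter has at most $4dn+1$ categories.

2) Let a CG generate $\widehat L$ with at most $n^2/16$ assignments, of which $m'$ contain $\backslash$. Property 1 gives an equivalent CF-grammar with at most $n^2/8$ rules and a cover of size at most $2m'$. The mirrors of the strings of $L$ begin and end with $1$, so this grammar is adapted to $L$. Theorem 3 forces $2m'>n/2$.

Since $\widehat L$ is its own mirror, the same argument applies to the mirror CG, and gives the statement about $/$. □

Taking $n=\lfloor(k_0-1)/(4d)\rfloor$ and using Theorem 1, we obtain the exact order of growth.

**Corollary 1** *Fix a vocabulary of at least two letters. Let $k_1$ be the least integer such that every $k_0$-valued CG over it has an equivalent $k_1$-valued unidirectional CG, the direction being chosen freely for each grammar. Then $k_1=\Theta(k_0^2)$.*

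The classes $\mathcal G^{Sub}_{k,FA}$ and $\mathcal G^{Sub}_{k,BA}$ of (Tellier, 2006) consist of $k$-valued unidirectional grammars. Being regular, $\widehat L$ is generated in these classes for some $k$, but only for $k=\Omega(k_0^2)$. This remains true if the learner tries both directions, or if the classes are enlarged to all unidirectional grammars.

### 5.2. *From Recursive Automata Back to Unidirectional Grammars*

A grammar in Chomsky normal form can be read as a recursive automaton of Tellier's FA kind. A rule $A\to BC$ is a transition from $A$ to $C$ labeled by the state $B$. A rule $A\to a$ is a transition from $A$ to the final state labeled by $a$. Her Theorem 4 turns an FA-unidirectional CG into such an automaton, of size linear in the total size of the categories. Theorem 3 also determines the cost of the reverse translation when the vocabulary may grow.

**Corollary 2** *For every large enough $n$, there is a grammar in Chomsky normal form with $O(n)$ rules over $2n$ letters such that every equivalent FA-unidirectional CG has more than $n^3/8$ assignments. Every equivalent grammar in Greibach normal form has more than $n^3/4$ rules.*

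**Proof 11 (Proof of Corollary 2)** Take $\eta=1$. In the grammar of Property 4, replace the two terminal rules by $W_0\to0_i$ and $W_1\to1_i$, for $1\le i\le n$. For each $i$, the generated strings over $\{0_i,1_i\}$ form a copy of $L$.

In an equivalent FA-unidirectional CG, the assignments of these two letters generate this copy. By Property 1 and Theorem 3, there are more than $n^2/8$ of them.

In an equivalent grammar in Greibach normal form, the rules beginning with $0_i$ or $1_i$ generate the copy without left recursion. By Theorem 3, there are more than $n^2/4$ of them.

In both cases, we sum over $i$. □

Both bounds have the optimal order. A grammar of size $s$ without $\varepsilon$-rules or unit rules has a Greibach normal form of size $O(s^3)$ (Blum *et al.*, 1999), and each rule of this form gives one assignment.

## 6. Conclusion

Restricting categorial grammars to one direction preserves their languages. Over a fixed vocabulary of at least two letters, however, it squares their lexical ambiguity in the worst case. Removing any fixed proportion of the left-recursive nonterminals of a context-free grammar can likewise square its number of rules.

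Our constants are very large, and we have not tried to improve them. The best dependence on $|\Sigma|$ in Theorem 1 remains to be found. That theorem concerns all unidirectional grammars, and we claim no corresponding upper bound for Tellier's more restricted classes. Finally, our bounds concern the size of a learner's hypotheses. Whether simpler structures compensate for a larger lexicon in running time is a separate question.
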